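# Worst-Case Lyapunov Exponents of Learned One-Dimensional Dynamic Models: A Sharp Iterated-Logarithm Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned transition model can be chaotic even when the system that produced its data is not. We determine how fast more data removes this risk, for maps that send an interval into a fixed smaller interval and have bounded derivatives up to an integer order $s\ge2$. If the true system has no positive Lyapunov exponent, every model in this class that fits $n$ evenly spaced samples has maximal exponent $O(s^{-\log^* n})$, where $\log^*$ is the iterated logarithm. For $s=2$, the same rate bounds the error in the positive part of the maximal exponent for every true system. The rate is attained when the derivative bound is large enough. We construct one non-chaotic system such that, for all large $n$, any $n$ samples are fitted exactly by a model with exponent at least a constant times $s^{-\log^* n}$ at 99% of initial states. For such derivative bounds, distinguishing exponent zero from exponent at least $\delta$ requires a tower of exponentials of height $\log_s(1/\delta)+O(1)$ samples in the worst case, even with noiseless, adaptively chosen data.

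## I. Introduction

Open-loop planning feeds the predictions of a learned transition function back into the same function. A small one-step error is then of little use if the model amplifies perturbations that the real system does not. Schramm, Sintov and Boularias [1] observed this while transferring models between soft robotic hands, and measured the effect with the Lyapunov exponent. Their Theorem 1 bounds the excess exponent of a model by a term of order $\sqrt\epsilon+r$ times the norm of the inverse Jacobian. Here $\epsilon$ is the training error and $r$ is the largest distance from a state to the data.

In this paper, we ask how good a guarantee of this kind can be. In two dimensions, an elementary example shows that no uniform guarantee exists, even with bounded inverse Jacobians (Section VI). In one dimension, bounding the inverse Jacobian forces the map to be monotone, which excludes all complicated dynamics. We therefore keep the smoothness assumption of [1] and drop invertibility. For maps of an interval into a fixed smaller interval, with a large enough bound on the second derivative, the worst excess exponent turns out to be
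$$\Theta\big(2^{-\log^*(1/(\epsilon+r))}\big).$$
Each halving of the guarantee thus costs one more exponentiation of the data size. With $s$ bounded derivatives and a non-chaotic true system, the base $2$ becomes exactly $s$. Matching derivatives does not help, since our bad models converge to the true system in $C^s$.

Both bounds rest on one exchange. A smooth map can turn a contraction by $e^{-u}$ into a slope of about $e^{u/s}$ without creating an unstable orbit. Period doubling can copy one such contraction almost exponentially many times in $u$. Each round of copying and exchanging reaches an almost exponentially smaller scale and loses only a factor $s$ in growth rate.

## II. Problem Statement

We fix the action, so the dynamics is a single map. Let $\mathcal X=[-2,2]$ and $I=[-1,1]$. For an integer $s\ge2$ and $c>0$, let $\mathcal F=\mathcal F_s(c)$ be the set of $C^{s-1}$ maps $f:\mathcal X\to I$ whose $(s-1)$-st derivative is $c$-Lipschitz. We write $\|\cdot\|$ for the supremum norm and $\|f^{(s)}\|$ for this Lipschitz constant. The case $s=2$ is the smoothness assumed in [1]. The margin between $I$ and $\mathcal X$ prevents a perturbation from pushing a repelling fixed point out of the state space.

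With natural logarithms and $\log^+=\max(\log,0)$, define
$$\lambda_f(x)=\limsup_{m\to\infty}\frac1m\log|(f^m)'(x)|,\qquad \theta_m(f)=\frac1m\log^+\sup_I|(f^m)'|,$$
$$\Lambda(f)=\lim_m\theta_m(f)=\inf_m\theta_m(f).$$
Lemma 1 shows that $\Lambda(f)=\max(0,\sup_x\lambda_f(x))$. Following [1], we call $f$ non-chaotic if $\Lambda(f)=0$. The topological entropy satisfies the standard bound $h(f)\le\Lambda(f)$.

For a data set $\mathcal D\subset\mathcal X$ and a model $\hat f\in\mathcal F$, put
$$r=\sup_{x\in\mathcal X}\operatorname{dist}(x,\mathcal D),\qquad \epsilon=\sup_{x\in\mathcal D}|\hat f(x)-f(x)|.$$
The problem is to find the best bound on $\Lambda(\hat f)-\Lambda(f)$ in terms of $\epsilon+r$.

Let $T_0=1$, $T_{j+1}=e^{T_j}$ and $\log^*t=\min\{j:T_j\ge t\}$. Constants $C$ and $\kappa$ are positive, depend only on $s$ and $c$, and may change between lines.

## III. Related Works

### A. Learning Dynamical Models

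Park, Yang and Chandramoorthy [2] show that a model with small test error can have the wrong Lyapunov exponents, and explain why Jacobian information helps. Kang, Nguyen and Bui-Thanh [3] pursue second-order consistency. These works concern chaotic true systems. We study the worst case over a smoothness class, and our hard instance is non-chaotic.

### B. Finite-Time Closing Lemmas

Approximating exponents by periodic orbits goes back to Katok [4]. The closest quantitative result is Theorem C of Avila, Fayad, Le Calvez, Xu and Zhang [5], for area-preserving $C^2$ surface diffeomorphisms without hyperbolic periodic points. It bounds the growth rate of derivatives along a tower of times by $\theta^j$ at level $j$, for some $\theta<1$. Fayad and Zhang [6] obtain a tower bound in Katok's horseshoe theorem. We borrow the induction over a tower of times from these papers. For interval maps, we find the exact loss per level and prove a matching lower bound. The situation differs sharply for $C^2$ interval diffeomorphisms, where subexponential growth of derivatives is at most quadratic, by Polterovich and Sodin [7].

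### C. Perturbations of Interval Maps

The factor $1/s$ is familiar from Yomdin's theory [8]. Burguet [9] proves that $\limsup_{g\to f}h(g)\le\max(h(f),\Lambda(f)/s)$ for $C^s$ interval maps. He also records the upper semicontinuity of $\Lambda$. Neither statement gives a rate. Inserting small horseshoes at flat homoclinic tangencies is classical (see [9]), and such insertions are iterated in [10], [11]. Those constructions draw their expansion from hyperbolic periodic orbits. Our true system has no repelling periodic orbit, so the expansion must be regenerated at every scale.

## IV. Proposed Analysis

**Theorem 1.** *Let $f,\hat f\in\mathcal F_s(c)$ and $\epsilon+r>0$. Suppose that $s=2$, or that $h(f)=0$; the latter holds whenever $f$ is non-chaotic. Then*
$$\Lambda(\hat f)\le\Lambda(f)+C\,s^{-\log^*(1/(\epsilon+r))}.$$
*For $s=2$, symmetry gives the same bound on $|\Lambda(\hat f)-\Lambda(f)|$.*

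**Standard estimates.** Suppose that $\phi$ has oscillation $v$ on an interval of length $w$ and that $\|\phi^{(s)}\|\le L$. The Landau–Kolmogorov inequality gives
$$\|\phi'\|\le C\big(v/w+v^{1-1/s}L^{1/s}\big).\tag{1}$$
Its higher-order versions bound all derivatives of order at most $s$ uniformly on $\mathcal F$. By the chain rule and (1) with $s=2$, there is an integer $b\ge1$ such that $L_m=2^{bm}$ has the following property. For $f,g\in\mathcal F$ with $\|f-g\|\le\eta\le1$,
$$\|(f^m)^{(i)}\|\le L_m\quad(1\le i\le s),\qquad \|f^m-g^m\|,\ \|(f^m)'-(g^m)'\|\le L_m\sqrt\eta.\tag{2}$$

**Definitions.** Let $m_0=1$ and $m_{j+1}=m_jL_{m_j}^2$. These numbers are powers of two. We have $m_{j+1}\le e^{3bm_j}$, so $y_j=6bm_j$ satisfies $y_{j+1}\le e^{y_j}$, and hence $\log^*m_j\le j+C$. Also $m_{j+1}\ge4^{m_j}$, so $\sum_js^j/m_j<\infty$. Therefore
$$e_0\le C\ \text{ and }\ e_{i+1}\le e_i/s+C/m_i\ \ (i<j)\quad\Longrightarrow\quad e_j\le Cs^{-j},\tag{3}$$
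and the same holds with $2$ in place of $s$.

Let $\Pi(f)$ be the supremum of $\max(0,\lambda_f(x))$ over periodic points $x$. Clearly $\Pi(f)\le\Lambda(f)$.

**Lemma 1.** *For every $f\in\mathcal F$ and $j\geq 0$, we have $\theta_{m_j}(f)\le\Pi(f)+C2^{-j}$. In particular, $\Lambda(f)=\Pi(f)$.*

*Proof.* Put $m=m_j$, $F=f^m$, $L=L_m$, $N=L^2$ and $A=e^{m\theta_m(f)}\in[1,L]$. Take $x_0\in I$ with $(F^N)'(x_0)\ne0$. Set $x_t=F^t(x_0)$ and $d_t=|F'(x_t)|/2$, and define radii by
$$w_0=1,\qquad v_t=\min(w_t,d_t/L),\qquad w_{t+1}=d_tv_t.$$
Since $v_t\le1/2$, the closed ball $B(x_t,v_t)$ lies in $\mathcal X$. On this ball $|F'|\ge d_t$. So $F$ is monotone there and its image contains $B(x_{t+1},w_{t+1})$. In particular $w_{t+1}\le1$. Checking the two cases in the definition of $v_t$ gives
$$d_t^2\le\max(A,Lw_t)\,\frac{w_{t+1}}{w_t}.\tag{4}$$
Call $t$ *good* if $w_t\ge1/L$. We estimate $Q(t,t')=\prod_{t\le i<t'}d_i$ on two kinds of segments.

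A *passage* runs from a good time $t$ to the next good time $t'$, or to $t'=N$ if there is none. The maximum in (4) is at most $L$ at time $t$ and equals $A$ at the other times. Since $w_{t'}/w_t\le L$, multiplying gives
$$Q(t,t')\le L\,A^{(t'-t)/2}.$$

A *loop* joins good times $t\le t'$ with $|x_t-x_{t'}|\le1/(2L)$. Composing the inverse branches above gives a branch $\psi$ of $F^{-(t'-t)}$ on $B(x_{t'},1/L)$ with $\psi(x_{t'})=x_t$ and $|\psi'|\le1/Q(t,t')$. If $Q(t,t')\ge2$, then $\psi$ maps this ball into itself. Its fixed point is periodic for $f$, and $|(F^{t'-t})'|\ge Q(t,t')$ there. In either case,
$$Q(t,t')\le2e^{(t'-t)m\Pi(f)}.$$

Partition $I$ into $4L$ cells of length $1/(2L)$. Starting from time $0$, follow a loop to the last good time whose point lies in the current cell, then follow a passage. Repeat until time $N$. No cell starts two loops, so there are at most $4L$ segments of each kind. Hence
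$$\log|(F^N)'(x_0)|\le N\log2+Nm\max\big(\Pi(f),\theta_m(f)/2\big)+4L\log(2L).$$
Divide by $Nm=m_{j+1}$. The numbers $e_j=\theta_{m_j}(f)-\Pi(f)\ge0$ then satisfy $e_{j+1}\le e_j/2+C/m_j$, and (3) applies. ∎

To improve the base from $2$ to $s$, we use the combinatorics of interval maps. A *horseshoe* for $H$ is a pair of nondegenerate closed intervals $V_1,V_2$ with disjoint interiors such that $H(V_1)\cap H(V_2)\supset V_1\cup V_2$. It is also a horseshoe for every iterate of $H$, and it forces positive entropy [12]. We need two classical facts about a continuous interval map $G$.

- If $G^2$ has no horseshoe, then $G$ has no periodic point of odd period greater than one [12].
- If $G$ has no such point, then every periodic orbit of period greater than one has even period, and $G$ exchanges its left and right halves [13].

**Lemma 2.** *Let $g\in\mathcal F$ and $q=m_j$, and suppose that $g^q$ has no horseshoe. If $x$ is periodic and $g^q(x)\ne x$, then $\lambda_g(x)\le Cs^{-j}$.*

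*Proof.* Let $p$ divide $q$, and let $y$ be in the orbit of $x$. Let $J_p(y)\subset I$ be the smallest closed interval that contains $y$ and is mapped into itself by $g^p$. It is nondegenerate and depends only on the $g^p$-orbit of $y$. Also $J_{2p}(y)\subset J_p(y)$ when $2p$ divides $q$.

By minimality, $g(J_p(y))\supset J_p(gy)$. Thus
$$J_p(y)\supset g^p(J_p(y))\supset g^{p-1}(J_p(gy))\supset J_p(y),$$
and all these sets are equal. Applying $g$ gives $g(J_p(y))=g^p(J_p(gy))=J_p(gy)$.

We claim that $J_{2p}(y)$ and $J_{2p}(g^py)$ have disjoint interiors when $2p$ divides $q$. Put $G=g^p$ and $H=G^2$, so that $H$ has no horseshoe. By the two facts above, $G$ exchanges the halves of the $G$-orbit of $y$. There is therefore a fixed point $z$ of $G$ between them. The right half is an $H$-orbit with more than one point, so its minimum $a$ satisfies $H(a)>a$. Let $z'\ge z$ be the largest fixed point of $H$ below $a$. Then $H(t)>t$ on $(z',a]$.

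If $H>z'$ on $(z',2]$, then $[z',2]$ is $H$-invariant. Otherwise, let $z''>a$ be the first point beyond $z'$ with $H(z'')=z'$. A point $t\in(z',z'')$ with $H(t)\ge z''$ would give the horseshoe $[z',t],[t,z'']$. So $[z',z'']$ is invariant. In both cases $J_{2p}(a)\subset[z,2]$. The symmetric argument for the left half proves the claim. By induction, the intervals $J_p(g^ix)$ with $0\le i<p$ have disjoint interiors.

For $i\le j$, set
$$e_i=\frac1{m_i}\log^+\sup_{J_{m_i}(x)}|(g^{m_i})'|.$$
Fix $i<j$, and put $m=m_i$, $F=g^m$, $L=L_m$, $N=L^2$ and $A=e^{me_i}$. The intervals $E_t=J_{mN}(F^tx)$, $0\le t<N$, lie in $J_m(x)$ and have disjoint interiors. They satisfy $F(E_t)=E_{t+1}$ and $E_N=E_0$. Their lengths $w_t$ obey $w_{t+1}/w_t\le A$, so (1) gives
$$\sup_{E_t}|F'|\le C\max(A,Lw_t^{s-1})^{1/s}\Big(\frac{w_{t+1}}{w_t}\Big)^{1-1/s}.$$
The maximum equals $A$ unless $w_t>1/L$. This exception occurs at most $2L$ times, and the maximum is then at most $2^sL$. When we multiply around the cycle, the ratios cancel:
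$$mNe_{i+1}\le CN+\frac{Nme_i}{s}+2L\log(2^sL).$$
So $e_{i+1}\le e_i/s+C/m_i$, and (3) gives $e_j\le Cs^{-j}$. Finally $\lambda_g(x)\le e_j$, because the $g^q$-orbit of $x$ stays in $J_q(x)$. ∎

*Proof of Theorem 1.* Write $g=\hat f$. Then $\|f-g\|\le\eta:=\epsilon+2L_1r$. Let $j$ be the largest index with $L_{m_j}^{10}\eta\le1$. If there is none, the theorem is trivial, since $\Lambda$ is bounded on $\mathcal F$. Maximality gives $j\ge\log^*(1/(\epsilon+r))-C$. Put $q=m_j$ and $L=L_q$.

If $s=2$, then (2) and Lemma 1 give
$$\Lambda(g)\le\theta_q(g)\le\theta_q(f)+\frac{\log2}{q}\le\Lambda(f)+C2^{-j}.$$

Now let $h(f)=0$. We first show that $H=g^q$ has no horseshoe. Suppose it has one, with convex hull $[y,y']$. In this hull, $H'$ vanishes at one point and has modulus at least $1$ at another. So $y'-y\ge1/L$. The hull contains four intervals with disjoint interiors whose images under $H^2$ each cover it. Each has length at least $L^{-3}$, so the middle two lie in $[y+L^{-3},y'-L^{-3}]$. By (2), $\|f^{2q}-g^{2q}\|\le L^{-3}$. These two intervals therefore form a horseshoe for $f^{2q}$, a contradiction.

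By Lemma 1, it remains to bound $\lambda_g(x)$ for periodic $x$. If $g^q(x)\ne x$, we use Lemma 2. Otherwise let $\mu=|(g^q)'(x)|$, and suppose that $\mu\ge4$. By (2), $|(f^q)'|\ge\mu-2\ge\mu/2$ on $B(x,1/L)$, and $|f^q(x)-x|\le1/L$. Hence $f^q$ has a fixed point in this ball, and $\log(\mu/2)\le q\Lambda(f)$. Whatever the value of $\mu$, we obtain
$$\lambda_g(x)\le\Lambda(f)+\frac{\log4}{q}\le\Lambda(f)+Cs^{-j}.\qquad∎$$

## V. Construction

Next, we show that a single true system attains the rate of Theorem 1 at every sample size.

**Theorem 2.** *For every integer $s\ge2$ there are $c_s,\kappa,n_0>0$ and a $C^s$ map $f$ with $\Lambda(f)=0$ such that the following holds for all $c\ge c_s$. The map $f$ lies in $\mathcal F_s(c)$. For every $n\ge n_0$ and every set $\mathcal D$ of $n$ states, there is $\hat f\in\mathcal F_s(c)$ such that:*

1. *$\hat f=f$ in a neighborhood of $\mathcal D$, and $\|\hat f-f\|_{C^s}\le1/n$;*
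2. *$\lambda_{\hat f}(x)\ge\kappa s^{-\log^*n}$ on a set of at least 99% of the length of $\mathcal X$;*
3. *$h(\hat f)\ge\kappa s^{-\log^*n}$.*

For evenly spaced data, $\epsilon=0$ and $r$ is of order $1/n$. The two theorems then agree up to a constant factor. In this section, constants depend only on $s$.

**Definitions.** A map is *tame* if it has no periodic point with multiplier of modulus greater than one. We use the following criterion:

> A $C^1$ map $R:I\to I$ that is the identity near $\pm1$ and satisfies $|R(x)|\le|x|$ is tame.

Indeed, $|x|$ is constant along a periodic orbit. At an interior point $x\ne0$ of the orbit, $R(x)^2-x^2$ attains its maximum, so $|R'(x)|=1$. Also $|R'(0)|\le1$.

A *rigid cycle* of period $p$ for $f$ consists of affine embeddings $\alpha_0,\dots,\alpha_{p-1}$ of $I$, with disjoint images $J_i$, such that $f\circ\alpha_i=\alpha_{i+1}$. Indices are taken modulo $p$, and we write $\ell_i=|\alpha_i'|$.

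Let $G_i:I\to I$ be smooth and equal to the identity near $\pm1$. To *insert $G_i$ at position $i$* is to replace $f$ on $J_i$ by $\alpha_{i+1}\circ G_i\circ\alpha_i^{-1}$. This preserves smoothness. The $s$-th derivative on $J_i$, which was zero, becomes at most
$$\ell_{i+1}\ell_i^{-s}\|G_i^{(s)}\|\tag{5}$$
in modulus. A periodic orbit of the new map either avoids the cycle, or corresponds to a periodic orbit of $G_{p-1}\circ\dots\circ G_0$ with the same multiplier. (We take $G_i$ to be the identity where nothing is inserted.) So the new map is tame if $f$ and this composition are tame.

Suppose we insert only $G_0$, and $G_0$ has a rigid cycle $\beta_0,\dots,\beta_{K-1}$. Then the new map has a rigid cycle of period $Kp$ that begins with $\alpha_0\circ\beta_0$ and $\alpha_1\circ\beta_1$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac38,\frac38]$.

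**Lemma 3.** *Let $k\ge1$, $K=2^k$ and $\sigma\ge1$. There is a smooth tame map $G:I\to I$ that is the identity for $|x|\ge\frac34$ and satisfies $\|G^{(s)}\|\le C_08^{ks}\sigma^s$, where $C_0$ depends only on $s$. It has a rigid cycle of period $K$ inside $[-\frac12,\frac12]$ with*
$$\ell_0=8^{-k}/4,\qquad \ell_1=\sigma^{-(K-1)}\ell_0.$$

*Proof.* For $|\tau|\le1$, let
$$B_\tau(x)=x-(1-\tau)\,x\,\chi(x/2).$$
This map equals $\tau x$ for $|x|\le\frac12$ and $x$ for $|x|\ge\frac34$. It satisfies $|B_\tau(x)|\le|x|$, so it is tame. The map $B_{-1}$ has the rigid cycle $\pm(x+3)/8$ of period two.

Start from $B_{-1}$, and insert $B_{-1}$ at position $0$ of the current cycle $k-1$ times. We obtain a tame map with a rigid cycle $\alpha_0,\dots,\alpha_{K-1}$ inside $[-\frac12,\frac12]$, in which every $\ell_i$ equals $8^{-k}$. By (5), its $s$-th derivative is at most $C8^{ks}$.

Now put $\tau=\sigma^{-(K-1)}$ and
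$$S(x)=x+(\sigma-1)\,x\,\chi(\sigma x).$$
Then $|S(x)|\le\sigma|x|$ and $\|S^{(s)}\|\le C\sigma^s$. Moreover, $S$ maps $[-\frac12,\frac12]$ into itself and is the identity outside that interval. Insert $B_\tau$ at position $0$ and $S$ at every other position. The derivative bound follows from (5).

The return map is $R=S^{K-1}\circ B_\tau$. For $|x|\le\frac12$ we have $|R(x)|\le\sigma^{K-1}\tau|x|=|x|$. For $|x|>\frac12$ we have $|R(x)|\le\max(\frac12,|B_\tau(x)|)\le|x|$. So $R$ is tame, and hence so is the new map $G$.

Since $S(x)=\sigma x$ for $|\sigma x|\le\frac14$, the maps $\alpha_0(x/4)$ and $\alpha_i(\sigma^{i-K}x/4)$, $1\le i<K$, form the required rigid cycle. ∎

*Proof of Theorem 2.* We work on $[-400,400]$ and conjugate by $x\mapsto x/200$ at the end. This preserves exponents and entropy, and changes norms by constant factors.

**Step 1: the induction.** Fix a large constant $u_0$. Let $f_0$ be the identity of $I$, with its rigid cycle $\alpha_0=\mathrm{id}$ of period $p_0=1$. Suppose that $f_j$ is tame and has a rigid cycle of period $p_j$. Using the first two members of this cycle, define
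$$u_j=u_0+\log(\ell_0^s/\ell_1),\qquad k_j=\lfloor\sqrt{u_j}\rfloor,$$
and choose $\sigma_j$ by
$$C_08^{k_js}\sigma_j^s=e^{u_j-k_j}.$$
Then $\log\sigma_j=u_j/s-O(\sqrt{u_j})$, which is positive when $u_j$ is large. Insert the map of Lemma 3, with parameters $k_j$ and $\sigma_j$, at position $0$. The result $f_{j+1}$ is tame and has a rigid cycle of period $p_{j+1}=2^{k_j}p_j$. By (5),
$$\|(f_{j+1}-f_j)^{(s)}\|\le e^{u_0-k_j}.\tag{6}$$
The lengths in Lemma 3 give
$$u_{j+1}=u_j-(s-1)\log(4\cdot8^{k_j})+(2^{k_j}-1)\log\sigma_j=2^{k_j}\,\frac{u_j}{s}\,\big(1+O(u_j^{-1/2})\big).\tag{7}$$
If $u_0$ is large enough, the last factor always lies in $[\frac12,2]$, and $u_{j+1}\ge2^{\sqrt{u_j}}\ge u_j$. It follows that $u_{j+1}^{1/4}\ge\exp(u_j^{1/4})$. Hence $u_j\ge k_j\ge T_j$ and $\sum_ju_j^{-1/2}<\infty$. Dividing (7) by $p_{j+1}$ and taking products gives
$$u_j/p_j\ge\kappa s^{-j}.\tag{8}$$

**Step 2: the true system.** The differences in (6) vanish near $\pm1$, so $f_j$ converges in $C^s(I)$ to a map $F$. Let $J^{(j)}$ be the interval at position $0$ of the $j$-th cycle. These intervals are nested and shrink to a point $z$ with $|z|\le\frac12$.

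The map $F$ equals $f_j$ outside $J^{(j)}$, and it sends each interval of the $j$-th cycle into the next. A periodic orbit of period less than $p_j$ therefore avoids that cycle, and is an orbit of $f_j$ with the same multiplier. So $F$ is tame on $I$.

Extend $F$ to $1\le|x|\le400$ by
$$F(x)=z+\chi(x/4)(x-z).$$
The extension is $C^s$ and equals $z$ for $|x|\ge\frac32$. For $|x|>1$ we have $|F(x)|\le|x|$. Equality holds only where $\chi(x/4)=1$, and there $F'=1$. Since $I$ is invariant, the extension is tame. Let $f(x)=F(200x)/200$ and $c_s=\|f^{(s)}\|+1$. Lemma 1 gives $\Lambda(f)=0$.

**Step 3: hiding chaos between the samples.** Given $n$, take $j=\log^*n+1$. Then $u_j\ge n$ and $|J^{(j)}|\le2\cdot8^{-k_{j-1}}\le2\cdot8^{-n}$.

The restriction of the $j$-th cycle to $[\frac34,1]$ is unaffected by the insertions at stage $j$ and later. Split $[\frac34,1]$ into $4n$ equal intervals. Each gives a rigid cycle of $F$ of period $p_j$, with all lengths multiplied by $1/(32n)$.

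Let $d=\lfloor e^{u_j/(4s)}\rfloor$, and let $P_d$ be the Chebyshev polynomial of degree $d$. On $I$ it has entropy $\log d$ and, at Lebesgue-almost every point, exponent $\log d$. On $Y=[-1-d^{-2},1+d^{-2}]$ we have $|P_d|\le\cosh\sqrt2<3$. Markov's inequality then gives $|P_d^{(i)}|\le3d^{2i}$ on $Y$.

Choose a smooth cutoff $\psi$ with values in $[0,1]$ that equals $1$ on $I$, vanishes outside $Y$, and satisfies $|\psi^{(i)}|\le Cd^{2i}$ for $i\le s$. The map $x+\psi(x)(P_d(x)-x)$ preserves $[-3,3]$. Rescaled to $I$, it becomes a map $H_d$ that is the identity near $\pm1$ and has $\|H_d^{(s)}\|\le Cd^{2s}$.

Insert $H_d$ at position $0$ of any one of the $4n$ cycles. This gives maps $G_1,\dots,G_{4n}$ that differ from $F$ inside pairwise disjoint open intervals. By (5) and integration,
$$\|G_i-F\|_{C^s}\le Ce^{-u_j}(32n)^{s-1}d^{2s}\le Cn^se^{-n/2}.\tag{9}$$
Each $G_i^{p_j}$ is affinely conjugate to $P_d$ on an interval $W_i\subset J^{(j)}$. By (8), the entropy of $G_i$ and its exponent at almost every point of $W_i$ are at least
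$$\frac{\log d}{p_j}\ge\frac{u_j}{8sp_j}\ge\kappa s^{-\log^*n}.\tag{10}$$
Each data point lies in at most two of the $4n$ closed intervals at position $0$. So some $G_i$ equals $F$ in a neighborhood of the rescaled data set, which we still denote by $\mathcal D$.

**Step 4: reaching most initial states.** Put
$$\phi(x)=\big(1-\chi(x/8)\big)\prod_{y\in\mathcal D}\big(1-\chi(n(x-y))\big).$$
This function vanishes on $[-2,2]$ and near $\mathcal D$, and $\|\phi\|_{C^s}\le Cn^{2s}$. It equals $1$ outside finitely many intervals of total length less than $8$. Let $\gamma$ be an affine bijection from $[-400,400]$ onto $W_i$, and set
$$\hat F=G_i+\phi\cdot(\gamma-z).$$
Both $z$ and $W_i$ lie in $J^{(j)}$, so the added term has $C^s$ norm at most $Cn^{2s}8^{-n}$. Where $\phi\ne0$ we have $G_i=z$, so $\hat F$ takes values in $J^{(j)}$ there.

On at least 99% of the domain, $\hat F$ is locally equal to $\gamma$. Almost every such point therefore enters $W_i$ in one step, with nonzero derivative, and has exponent at least (10). The dynamics on $I$ is still that of $G_i$. After rescaling, (9) and (10) give all three claims for large $n$. ∎

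## VI. Evaluation

We now apply the two theorems to the task of detecting chaos from data. A test may query an unknown $f\in\mathcal F$ at any states, adaptively and with randomization, and it receives exact values. Let $n(\delta)$ be the least number of queries with which some test distinguishes $\Lambda(f)=0$ from $\Lambda(f)\ge\delta$, with success probability at least $2/3$ for every such $f$.

**Corollary 1.** *For $s\ge2$ and $c\ge c_s$,*
$$\log^*n(\delta)=\log_s(1/\delta)+O(1)\qquad(\delta\to0).$$
*For $s=2$, the same formula holds for the number of queries needed to estimate $\Lambda(f)$ within $\delta$.*

*Proof.* Query $n$ evenly spaced states. Answer "non-chaotic" exactly when some non-chaotic member of $\mathcal F$ fits the data. By Theorem 1, this is correct once $Cs^{-\log^*n}<\delta$. For estimation with $s=2$, return the value of $\Lambda$ for any member that fits the data.

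For the lower bound, run a test with $n\geq n_0$ queries on the map $f$ of Theorem 2. The rescaled maps $G_1,\dots,G_{4n}$ belong to $\mathcal F$ and differ from $f$ on disjoint sets. One of these sets is queried with probability at most $1/4$. On the corresponding $G_i$, the test answers "non-chaotic" with probability at least $2/3-1/4>1/3$. By (10), it fails whenever $\delta\le\kappa s^{-\log^*n}$. An estimator with error $\delta$ yields a test at level $3\delta$, so the same lower bound applies to estimation. ∎

The lower bound is unchanged if queries also reveal derivatives up to order $s$.

The theorems also apply to transfer. The cumulative residual method of [1] is designed to retain the exponent of the source model. Suppose the source and target lie in $\mathcal F_2(c)$ at uniform distance at most $\eta$. Theorem 1, with $\mathcal D=\mathcal X$, shows that their values of $\Lambda$ differ by $O(2^{-\log^*(1/\eta)})$. For $c\ge c_2$, Theorem 2 with $f$ as source and $\hat f$ as target shows that this order is attained.

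Finally, the restriction to one dimension is necessary. The following example uses the standard saddle-node mechanism.

**Proposition 1.** *There are analytic maps $f_\tau:I^2\to I^2$, $0\le\tau\le1$, with uniformly bounded inverse Jacobians and $\|f_\tau-f_0\|_{C^s}=O(\tau)$ for each $s$, such that all exponents of $f_\tau$ are at most $\log0.9$ for $\tau>0$, while $f_0$ has exponent $\log1.25$ at an interior point.*

*Proof.* Take
$$f_\tau(x,y)=\Big(x+\frac{(x^2+\tau)(1-x)}{10},\ \frac{5-3x^2}{4}\tanh y\Big).$$
This map preserves $I^2$. Its Jacobian is bounded and triangular, with diagonal entries at least $0.4$ and $0.2$.

For $\tau>0$, each step multiplies $1-x$ by at most $1-\tau/10$. So $x\to1$, and then $y\to0$. The Jacobian at $(1,0)$ is $\operatorname{diag}(0.9-\tau/10,\,0.5)$, which gives the first claim. For $\tau=0$, the origin is fixed, with Jacobian $\operatorname{diag}(1,\,1.25)$. ∎

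Taking $f=f_\tau$ and $\hat f=f_0$, with small $\tau$ and dense data, shows that Theorem 1 of [1] does not hold as stated. Its proof compares the two Jacobians along one orbit, whereas the orbits of $f$ and $\hat f$ can separate.

## VII. Conclusion

For smooth maps of an interval into a smaller interval, dense data does bound the maximal exponent of every smooth model that fits it. When the derivative bound is large, the best such guarantee decays only as $s^{-\log^*n}$. We proved this for every true system when $s=2$, and for true systems of zero entropy when $s>2$. For unrestricted true systems with $s>2$, the inclusion $\mathcal F_s(c)\subset\mathcal F_2(C)$ places the rate between $s^{-\log^*n}$ and $2^{-\log^*n}$. The exact base in that case remains open.

These are worst-case statements. Our chaotic attractors are thin, our true system has flat regions, and we do not claim that a particular training method finds these models. The results do show that fit and smoothness alone cannot certify a small exponent with a practical amount of data. This supports the proposal in [1] to control the exponent through the structure of the model.
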